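# Learning, Evolution and Chaos: Neutrally Stable Correlated Play with Costless Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Two infinite populations are randomly matched to play a finite game, and evolution selects among learning rules by long-run payoff. It is shown that this need not produce Nash play, however sophisticated the mutants. Suppose that actions can carry costless messages, seen only after play. Then any strict correlated equilibrium that uses every action is approximated by a neutrally stable population of finite automata: each invasion below a fixed size fails to gain, for almost every initial composition in an open set. The correlation comes from deterministic chaos in aggregate learning. Conversely, an uninvadable population of automata always plays a correlated equilibrium on average. If its dynamics have zero entropy, play approaches the Nash equilibria outside a set of dates of density zero.

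# 1 Introduction

Simple learning rules often fail to reach Nash equilibrium. A natural reply is that such rules should not survive. If play cycles, an agent who anticipates the cycle earns more than her neighbours, and her way of learning will spread. Harley (1981) and Maynard Smith (1982) argued that an evolutionarily stable learning rule must take a population to equilibrium. Hopkins (1997) showed the mechanism at work. When agents who best respond to their last opponent compete with fixed strategies, play converges even in Shapley's game. He closed by considering whether more sophisticated rules would take over, and by calling for the study of populations with many kinds of behaviour.

In these arguments, learning settles down within each lifetime. Harley assumes this, and Hopkins proves it for his rule. The steady state foundations of Nash equilibrium, from Fudenberg and Levine (1993) to Fudenberg and He (2026), likewise hold aggregate play constant. The question here is whether selection can take the place of that premise. If no rule whatever can invade a population, must it play Nash equilibrium?

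The answer is no. We keep Hopkins's setting of infinite populations, infinite lifetimes and one observed opponent per period. Each action may carry a payoff-irrelevant message, which the opponent sees only after she has moved. The main result, Proposition 2, takes any strict correlated equilibrium that uses every action, and constructs a population of finite automata whose play approximates it. Mutants below a fixed share, with any memory and any computing power, do no better than the incumbents. For each invasion this holds at almost every initial composition in an open set. There are games arbitrarily close to Shapley's in which such a population earns almost half as much again as in the unique Nash equilibrium.

There is no mediator and no aggregate shock. Aggregate learning is a deterministic map, but a chaotic one, which keeps bringing new digits of the initial composition to the surface. Each population reads digits that no member of the other can predict, and together they turn these into private recommendations. Proposition 1 shows that chaos is necessary. In an uninvadable population of automata with payoffs in $[0,1]$, the average gain from a best reply to current play is at most $\sqrt{2h}$, where $h$ is topological entropy. The two results identify correlated equilibrium as the prediction of uninvadability with costless messages. The identification is exact, up to closure, in games that have a strict correlated equilibrium using every action. For approximate uninvadability it holds in all finite two-player games.

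Correlation has entered evolutionary models through exogenous signals or matching patterns (Cripps, 1991; Mailath et al., 1997). Calibrated learning leads to correlated equilibrium (Foster and Vohra, 1997). Learning can also be chaotic (Galla and Farmer, 2013), even when it has no swap regret (Piliouras et al., 2026). Neither calibration nor low swap regret excludes a more profitable rule. Closest in spirit are Hommes and Sorger (1998), whose chaotic paths confirm the beliefs of linear forecasters. Here the path must withstand arbitrary rules.

The construction borrows from the theory of unmediated communication. There, correlation is obtained from four or more players (Forges, 1990; Bárány, 1992), from computational limits (Dodis et al., 2000), or from the monitoring structure (Lehrer, 1991). We use the jointly controlled lottery of Aumann and Maschler (1995), and the idea that noise can protect a secret (Crépeau and Kilian, 1988). The new difficulties are that private coin tosses average out in an infinite population, and that agents never meet twice.

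# 2 Learning and Selection

The game $G$ has action sets $I$ and $J$, of sizes $n,m\ge2$. When $i$ meets $j$, the payoffs are $a_{ij}$ and $b_{ji}$, both in $[0,1]$. A *move* is an action together with a message from a finite set. Messages do not affect payoffs, so the game with messages is simply $G$ with duplicated strategies. Throughout, $\|\cdot\|$ is the $\ell^1$ norm, and derivatives have the induced norms.

In each period $s=0,1,\dots$ of a generation, every agent meets a random member of the other population. They move simultaneously, and each then sees the other's move. Let $Z(s),W(s)$ be the distributions of moves in the two populations, and $z(s),w(s)$ the distributions of actions. As usual with a continuum of agents, an agent's observations are independent draws from these distributions, and she cannot influence them.

A *rule* $\sigma$ assigns a distribution of moves to each finite history $\mathbf h$ of observations. This description covers agents who randomise and remember the results. A group in population 1 that uses $\sigma$ has, in period $s$, the distribution of moves

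$$\sum_{\mathbf h}\sigma(\mathbf h)\prod_{s'<s}W_{\mathbf h_{s'}}(s'). \tag{1}$$

Write $\pi_\sigma(s)$ for its expected payoff. Hopkins observed that aggregation smooths best-reply learning. In fact it smooths all rules uniformly.

**Lemma 1** *As a function of $(W(0),\dots,W(s-1))$, expression (1) has first and second derivatives of norm at most one at any list of probability vectors, for every $\sigma$ and $s$.*

**Proof:** It is multilinear, and its norm is at most the product of the norms of its arguments. A derivative is a sum of terms in which one, or two, of the probability vectors are replaced by increments. $\square$

An *automaton* has finitely many states, one of them initial. It draws its move according to its state. It draws its next state according to its state and its observation. All these probabilities are rational, so there are countably many automata. A *population of automata* consists of finitely many types of automaton in arbitrary real proportions. The two distributions of states then follow a polynomial map,

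$$\xi(s+1)=F(\xi(s)).$$

Fitness is long-run average payoff. The path of play is *$\gamma$-uninvadable* if every automaton $\sigma$ in the first role satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{s<T}\big(\pi_\sigma(s)-z(s)\cdot Aw(s)\big)\le\gamma,$$

and likewise in the second role. It is *uninvadable* if this holds with $\gamma=0$. This says that no rare type can grow under the replicator dynamics. An *outcome* of the path is a limit point of $T^{-1}\sum_{s<T}z(s)w(s)^{\mathsf T}$.

# 3 Equilibrium

A distribution $\rho$ on $I\times J$ is a *correlated equilibrium* if each action that it recommends is a best reply to the conditional distribution of the opponent's action (Aumann, 1974). We call it *strict* if every action is recommended with positive probability and is then the unique best reply. The games that possess such an equilibrium, the elementary games of Myerson (1997), form an open set.

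The departure from Nash equilibrium in period $s$ is measured by

$$\Gamma_1(s)=\max_i(Aw(s))_i-z(s)\cdot Aw(s)$$

and by its counterpart $\Gamma_2(s)$. The next proof uses the standard link between entropy and prediction (compare Neyman and Okada, 2000).

**Proposition 1** *Let the path of a population of automata be uninvadable, and let $h$ be the topological entropy of $F$ on its $\omega$-limit set. Then every outcome is a correlated equilibrium, and*

$$\limsup_{T\to\infty}\frac1T\sum_{s<T}\Gamma_l(s)\le\sqrt{2h},\qquad l=1,2.$$

**Proof:** Take any map $\phi:I\to I$ and relabel the actions of each incumbent type by $\phi$. The resulting automata, weighted by the incumbents' shares, earn $\sum_{ij}z_i(s)w_j(s)a_{\phi(i)j}$. Since none gains, every outcome satisfies the first player's incentive constraints. The second player is treated in the same way.

Choose horizons along which the average of $\Gamma_1$ tends to its upper limit and the empirical distribution of $\xi(s)$ converges. The limit $\mu$ is invariant and is carried by the $\omega$-limit set. Draw $\xi$ from $\mu$. Given $\xi$, draw independent actions $Y_k$ from the distributions $w_k=w(F^k\xi)$.

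Fix $\eta>0$. For large $T$, the definition of entropy gives at most $e^{T(h+\eta)}$ sequences $(w'_k)_{k<T}$ such that every possible $(w_k)_{k<T}$ is within $\eta$ of one of them in every entry. To each sequence attach the product distribution with factors $(w'_k+\eta\mathbf 1)/(1+m\eta)$. Let $q$ be the uniform mixture of these products. For every $\xi$, the relative entropy of the law of $(Y_0,\dots,Y_{T-1})$ with respect to $q$ is at most $T(h+\eta+m\eta)$.

The mutual information between $\xi$ and $(Y_0,\dots,Y_{T-1})$ therefore obeys the same bound. Let $\hat w_k$ be the law of $Y_k$ given $Y_0,\dots,Y_{k-1}$. By the chain rule and Pinsker's inequality, some $k<T$ satisfies

$$E\|w_k-\hat w_k\|\le\sqrt{2(h+\eta+m\eta)}. \tag{2}$$

Consider the automaton that remembers the last $k$ actions it has seen and best responds to the corresponding $\hat w_k$. Its expected shortfall from a best reply in period $s+k$ is a continuous function of $\xi(s)$. The $\mu$-mean of this function is at most the left side of (2). Since the automaton cannot invade, the limiting average of $\Gamma_1$ is no larger. Now let $\eta\to0$. $\square$

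If $h=0$, play therefore approaches the set of Nash equilibria outside a set of dates of density zero. This covers convergent, periodic and quasi-periodic learning, with or without messages. So far the traditional argument is sound. The next two sections show that it goes no further.

# 4 A Lottery

Suppose for the moment that every agent holds a *digit* in $\mathbf Z_Q$, with distributions $\chi^1$ and $\chi^2$ in the two populations. We describe how these can be turned into recommendations. Exact optimality requires that each prescribed action be a best reply even after very unlikely observations, and this accounts for the form of the procedure.

Let $\rho$ be a strictly positive distribution on $I\times J$, with marginals $\rho^1,\rho^2$ and with every $Q\rho_{ij}$ an integer. Let $\varphi:\mathbf Z_Q\to I\times J$ take the value $(i,j)$ on $Q\rho_{ij}$ consecutive digits. Let $\psi$, with marginals $\psi^1,\psi^2$, be the law of $\varphi(g+g')$ when $g\sim\chi^1$ and $g'\sim\chi^2$ are independent. For a large integer $t$ and a small rational $\lambda>0$, put

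$$R_1=\lceil\lambda^{-3}\rceil,\quad R_2=\lceil\lambda^{-3/2}\rceil,\quad p=\Big(\frac{1+\lambda}{m+\lambda}\Big)^{R_2},\quad \kappa=\frac p{m+t},\quad R_3=\lceil1/\kappa\rceil.$$

We always take $\lambda$ so small that $t\le R_2-1$ and $\kappa m(1+t)\le1/2$. The *lottery* lasts $R=1+R_1+R_2+R_3$ periods and has three steps.

*Hint.* In one period, each agent of population 1 announces her digit with probability $\lambda$, and otherwise a uniformly random digit. In the first case we call the hint genuine. The recipient adds her own digit and applies $\varphi$. She obtains a pair $(\hat\imath,\hat\jmath)$ with law $(1-\lambda)\rho+\lambda\psi$.

*Clues.* For $R_1$ periods, each agent of population 2 announces $i$ with probability

$$\frac{1+\mathbf 1[\hat\imath=i]-(1-\lambda)\rho^1_i}{n+\lambda}.$$

For $R_2$ further periods she does the corresponding thing with $\hat\jmath$. An agent of population 1 thus collects independent row clues and column clues, with laws

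$$\frac{1+\lambda\psi^1_i}{n+\lambda}\qquad\text{and}\qquad\frac{1+\lambda\psi^2_j}{m+\lambda}. \tag{3}$$

*Advice.* For $R_3$ periods, each agent of population 1 announces $j$ with probability

$$\frac{p+t\,\mathbf 1[\text{all her column clues were }j]}{m+t},$$

and a blank with the remaining probability. An agent of population 2 thus collects independent pieces of advice, each equal to $j$ with probability

$$\kappa\big(1+t\,u(\psi^2_j)\big),\qquad\text{where } u(y)=\Big(\frac{1+\lambda y}{1+\lambda}\Big)^{R_2}. \tag{4}$$

An agent's *record* is what she has heard: the clues in population 1, and the hint and advice in population 2. Every record has positive probability, whatever the digit distributions. The lottery ends by prescribing an action as a function of the record. An agent's *belief* is her conditional distribution for the action of a new opponent.

The digit distributions will be determined by two angles $\alpha,\beta\in\mathbf R/\mathbf Z$. Fix a smooth partition of unity $\chi=(\chi_g)_{g\in\mathbf Z_Q}$ on the circle, with $\chi_g$ supported within $1/Q$ of $g/Q$. Set $\chi^1=\chi(\alpha)$ and $\chi^2=\chi(\beta)$.

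**Lemma 2** *Let $\rho^*$ be a strict correlated equilibrium and let $\gamma>0$. The lottery can be chosen so that every action is prescribed after some record, and so that the following holds for an agent of either population. If her own population's angle has any fixed value and the other angle is uniform, then:*

*(a) after every record, the prescribed action is the unique best reply to her belief;*

*(b) the joint law of her action and her opponent's is at distance less than $\gamma$ from $\rho^*$;*

*(c) with probability above $1-\gamma$ her record lies in a fixed set of "clear" records, after each of which her belief is at distance less than $\gamma$ from $\rho^*(\cdot\mid\text{her action})$.*

**Proof:** Strict correlated equilibria form an open subset of the simplex, and strictness implies that no two actions of a player have identical payoffs. For nonempty $S\subseteq J$, let $\rho(\cdot\mid S)$ be the law of $i$ given $j\in S$. For $\rho$ outside finitely many hyperplanes, each $\rho(\cdot\mid S)$ has a unique best reply $j(S)$.

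Choose a small closed ball $\mathcal B$ of strictly positive strict equilibria that avoids these hyperplanes. Take it so near $\rho^*$ that its members, and their conditionals, are within $\gamma/2$ of those of $\rho^*$. On $\mathcal B$ each $j(S)$ is constant, $j(\{j\})=j$, and all entries exceed some $\underline\rho>0$. Fix $0<\eta<\min(\gamma/2,1)$ so small that, throughout $\mathcal B$, the unique best replies to $\rho(\cdot\mid S)$ and $\rho(\cdot\mid i)$ survive changes of size $\eta$ in these beliefs.

An agent of population 2 is prescribed $j(S)$, where $S$ is the set of actions advised most often. If all her advice is blank, $S=J$. Call *ideal* the experiment in which $(i,j)$ is drawn from $\rho$, $\psi$ is the point mass at $(i,j)$, and agents observe only clues and advice. An agent of population 1 is prescribed a best reply to her belief in the ideal experiment. We choose $t$, $\lambda$, $\rho$ and $Q$ in that order.

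*Choice of $t$.* As $\lambda\to0$, both $u(0)$ and $\kappa$ tend to zero. In the ideal experiment the advice counts $\nu_l$ then tend to independent Poisson variables, with mean $1+t$ for $l=j$ and mean $1$ otherwise. The posterior weight of $(i,j)$ is proportional to $\rho_{ij}\tau^{\nu_j}$, where

$$\tau=\frac{1+t}{1+tu(0)}\to1+t.$$

Hence we can fix $t$ such that two things hold for all small $\lambda$. Given $j$, we have $S=\{j\}$ with probability above $1-\eta/4$. And after every list of advice, the ideal posterior of $i$ is within $2/(\tau\underline\rho)<\eta/2$ of $\rho(\cdot\mid S)$.

We also need a bound for general $\psi$. The second derivative of $\log(1+tu(y))$ has the sign of $R_2-1-tu(y)$, which is nonnegative. By (4), the product of the probabilities of the nonblank entries of a list is therefore log-convex in $\psi$, and is largest at a point mass. The blanks contribute a factor between $1/K$ and $1$, where $K=e^{4m(1+t)}$. So the likelihood $\Lambda$ of any list satisfies

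$$\Lambda(\psi)\le K\max_j\Lambda(j), \tag{5}$$

where $\Lambda(j)$ is its value at a point mass with column $j$. The constant $K$ does not depend on $\lambda$.

*Choice of $\lambda$.* Consider population 1 in the ideal experiment as $\lambda\to0$. By (3), the true row is named more often than any other by a margin of order $\lambda^{-2}$, with fluctuations of order $\lambda^{-3/2}$. Its likelihood ratio is $1+\lambda$ raised to this margin, and tends to infinity in probability. The laws of the whole sample of column clues under two different columns have relative entropy at most $R_2\lambda^2\to0$. Their likelihood ratios therefore tend to one in probability.

Thus, given any $(i,j)$, her posterior for the column is within $\eta/4$ of $\rho(\cdot\mid i)$ with probability tending to one, uniformly on $\mathcal B$. Call a record clear if it has this property for some $i$. Her ideal belief is then within $3\eta/4$ of $\rho(\cdot\mid i)$, so she plays that $i$. Fix $\lambda$ so small that, given $(i,j)$, she has a clear record and plays $i$ with probability above $1-\eta/16$, and also

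$$\frac{4\lambda K}{(1-\lambda)\underline\rho}<\frac\eta{16}. \tag{6}$$

*Choice of $\rho$.* Let $P_{jj'}$ be the ideal probability that an agent of population 2 plays $j'$ given $j$. This stochastic matrix has diagonal entries above $1/2$, so it is invertible. After a record $\omega$ of population 1, the ideal payoff difference between distinct actions $l$ and $l'$ is a positive multiple of

$$\sum_{ij}\rho_{ij}\Pr(\omega\mid i,j)\sum_{j'}P_{jj'}(a_{lj'}-a_{l'j'}).$$

Since (3) and (4) do not involve $\rho$, this is a nonzero linear function of $\rho\in\mathcal B$. Choose a rational $\rho\in\mathcal B$ at which none of these finitely many functions vanishes. Every ideal best reply of population 1 is now unique.

*Choice of $Q$.* The sum $g+g'$ is always within $2$ of $Q(\alpha+\beta)$, modulo $Q$. If one angle is fixed and the other uniform, $\psi$ is therefore the point mass at $(i,j)$ with probability at least $\rho_{ij}-5/Q$. As $Q\to\infty$ through admissible values, the joint law of clues, advice and actions tends to the ideal one, uniformly in the fixed angle. This gives (b), and it gives (a) and (c) for population 1.

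An agent of population 2 has also seen a hint. For large $Q$, the probability that her record occurs with a random hint is at least

$$\frac{1-\lambda}Q\cdot\frac{\underline\rho}2\max_j\Lambda(j).$$

By (5), the probability that it occurs with a genuine hint is at most $\lambda(2/Q)K\max_j\Lambda(j)$. By (6), she assigns probability below $\eta/16$ to a genuine hint, whatever her record. A random hint tells her nothing. Her belief is therefore within

$$\eta/2+\eta/8+\eta/8+o(1)$$

of $\rho(\cdot\mid S)$ as $Q\to\infty$. The three terms come from the ideal posterior, the errors of population 1 and the hint. This proves (a). For (c), call her record clear when $S$ is a singleton. $\square$

# 5 A Stable Population

It remains to supply fresh secret angles for ever. Each population will deposit information with the other and then read it back. A member of the other population stores one sample and learns little. A member of the depositing population reads many samples and learns a great deal.

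A *symbol* is an element of $\{0,1,2\}$. We write distributions of symbols in polar form,

$$x_l(\theta,r)=\tfrac13+\big(\tfrac16+r\big)\cos2\pi\big(\theta-\tfrac l3\big),$$

and work in the annulus $|r|\le1/12$. For large integers $M$ and $N$, choose smooth maps $f_0,f_1,f_2$ from the triangle of distributions to probability vectors such that, near the annulus,

$$f_0=x(M^2\theta,0),\qquad f_1=\chi(N\theta),\qquad f_2=\chi(NM\theta).$$

Suppose an agent sees $L$ independent symbols with law $x$, computes their frequencies $\hat x$, and draws from $f(\hat x)$. The law of her draw is the Bernstein polynomial $B_Lf(x)=Ef(\hat x)$. For smooth $f$,

$$\|B_Lf-f\|_{C^2}=O(1/L). \tag{7}$$

Indeed, a derivative of order $k\le2$ is $L!/(L-k)!$ times an expected $k$th difference of $f$ with step $1/L$. The difference is taken at a random point with mean $x+O(1/L)$ and variance $O(1/L)$, so Taylor's formula gives (7). We round the finitely many probabilities $f(\hat x)$ to rationals, finely enough to preserve (7).

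Take $L\ge R$ and $d=2L+R\le3L$. Time is divided into *epochs* $e=0,1,\dots$ of $2d$ periods. An incumbent of either population begins each epoch with $d$ symbols, one on each of $d$ *tracks*, and proceeds as follows.

1. *Deposit* ($d$ periods). In the $k$th period she announces her $k$th symbol and stores her opponent's.
2. *Read back* ($2L$ periods). She announces all her stored symbols. On each track she thus receives $2L$ samples of what her own population deposited. From the first $L$ she draws her next symbol, using $f_0$, and a digit, using $f_1$. From the other $L$ she draws a second digit, using $f_2$.
3. *Lotteries* ($R$ periods). She takes part in $2d$ parallel lotteries, one for each digit.

She plays the $2d$ prescribed actions during the next epoch, one per period, in a fixed order. In epoch 0 she plays uniformly at random. A message has a field for every announcement above, and she fills the fields not currently in use uniformly at random.

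This is an automaton. Each population has $3^d$ incumbent types, which differ only in their initial symbols. Let $x_e$ list the laws of the incumbents' symbols at the start of epoch $e$, over all tracks and both populations. Its polar coordinates are $\theta_e,r_e\in\mathbf R^{2d}$. The initial composition matters only through $x_0$. Let $X$ be the nonempty open set of compositions for which every component of $x_0$ is in the interior of the annulus.

Now replace a share at most $\varepsilon$ of each population by mutants with arbitrary rules. Let $y_e$ list the laws of their moves in epoch $e$. Put

$$v_0=0,\qquad v_{e+1}=\sqrt\varepsilon\,y_e,\qquad P_e=(\theta_{e'},r_{e'},v_{e'})_{e'\le e}.$$

The law of a population's moves in a period of epoch $e$ is a polynomial in $x_{e-1},x_e,y_{e-1},y_e$ and the mutant shares. In it, $y$ always appears multiplied by a share. Setting the shares to zero gives the *reference law*. The true law differs from the reference law by $O(\sqrt\varepsilon)$, as do its first two derivatives in $(\theta,r,v)$. Constants in $O(\sqrt\varepsilon)$ may depend on the automata, but not on $e$ or on the mutants.

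Under the reference law, the action and all the fields of the message are independent. This is because stored symbols come from different opponents, digits come from disjoint samples, and the lotteries do not interact. The action, in turn, depends only on periods that the current message does not use. The reference law is also bounded away from zero.

The next lemma adapts the bounded distortion argument for expanding maps (Krzyżewski and Szlenk, 1969). Lemma 1 is what allows the mutants to have unbounded memory.

**Lemma 3** *Let $M\ge4$. There is a constant $C_M$, depending only on $M$, such that the following holds with $\delta=C_M/L$, for $L$ large and then $\varepsilon$ small. Fix the mutants and $r_0$, and let $\theta_0$ be uniform on $\mathbf R^{2d}/\mathbf Z^{2d}$. Then $\theta_0\mapsto\theta_e$ is a diffeomorphism onto $\mathbf R^{2d}/M^{2e}\mathbf Z^{2d}$. Let $p_e$ be the density of $\theta_e$, and let $\partial$ denote differentiation in one coordinate of $\theta_e$. Then:*

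*(a) $|\partial\log p_e|\le d\delta$;*

*(b) $\|\partial P_{e-1}\|\le4/M^2$ and $\|\partial P_{e+2}\|\le2(M^2+1)^2$;*

*(c) over epochs $0,\dots,e+1$, the derivatives of all radii, and of the angles in all other coordinates, have absolute sum at most $5\delta$.*

**Proof:** The variables of any one epoch enter a bounded number of the polynomials just described. So the list of all laws of moves before epoch $e$ is a function of $P_e$ whose first two derivatives are bounded independently of $e$. Applying Lemma 1 to the $2d$ periods of epoch $e$ in turn, we find that the same is true of $y_e$.

Without mutants, $x_{e+1}$ is obtained by applying $B_Lf_0$ to each component of $x_e$. Componentwise maps have $\ell^1$ derivative bounds that do not depend on dimension. Take $\theta_{e+1}$ to be the lift nearest $M^2\theta_e$. By (7), for small $\varepsilon$,

$$(\theta_{e+1}-M^2\theta_e,\;r_{e+1},\;v_{e+1})=H_e(P_e), \tag{8}$$

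where $\|DH_e\|$, $\|D^2H_e\|$ and every component of $H_e$ are at most $\delta$ in size at the points visited. The function $H_e$ is periodic in the angles. We take $\delta<1/12$, so that the annulus is never left.

We show by induction that $\theta_0\mapsto\theta_e$ is a diffeomorphism of $\mathbf R^{2d}$ and that, as a function of $\theta_e$,

$$\|DP_e\|\le2,\qquad\|D^2P_e\|\le1.$$

This is clear for $e=0$. Given it for $e$, the function $H_e\circ P_e$ has first and second derivatives bounded by $2\delta$ and $5\delta$. The map $\Phi:\theta_e\mapsto\theta_{e+1}$ is thus $M^2$ times the identity plus a $2\delta$-Lipschitz map. It has a global inverse $\Psi$ with

$$\|D\Psi\|\le2/M^2,\qquad\|D^2\Psi\|\le5\delta(2/M^2)^3.$$

The list $(P_e,r_{e+1},v_{e+1})$ has first and second derivatives in $\theta_e$ at most $3$ and $2$. After composition with $\Psi$, both are at most $1$. Appending $\theta_{e+1}$ completes the induction. By periodicity, an integer shift of $\theta_0$ shifts $\theta_e$ by $M^{2e}$ times as much, so the diffeomorphism descends to the stated tori.

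For (a), note that

$$\log p_{e+1}=(\log p_e-\log\det D\Phi)\circ\Psi.$$

The derivative of $\log\det D\Phi$ in a unit direction is the trace of a $2d\times2d$ matrix of norm at most $10\delta/M^2$. If $\log p_e$ is $d\delta$-Lipschitz, then $\log p_{e+1}$ has Lipschitz constant at most $(2/M^2)(d\delta+20d\delta/M^2)\le d\delta$.

For $e'\le e$ we have $\|\partial P_{e'}\|\le2(2/M^2)^{e-e'}$. Together with $\|D\Phi\|\le M^2+1$, this gives (b). It also gives $\sum_{e'\le e}\|\partial P_{e'}\|\le5/2$.

By (8), the radii therefore contribute at most $5\delta/2$ to (c). Let $\zeta_{e'}$ be the norm of $\partial\theta_{e'}$ outside the chosen coordinate. Then $\zeta_e=0$ and $\zeta_{e+1}\le2\delta$, while for $e'<e$,

$$M^2\zeta_{e'}\le\zeta_{e'+1}+\delta\|\partial P_{e'}\|.$$

Summing gives $\sum_{e'<e}\zeta_{e'}\le\delta/2$, and (c) follows. $\square$

We now consider an observer who knows all the rules in use and remembers everything she has seen, but does not know $\theta_0$.

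**Lemma 4** *Take the lottery of Lemma 2. There are $M,N,L$ and $\varepsilon,c>0$ such that the following holds for any mutants and any $r_0$, with $\theta_0$ uniform. For an agent in either role, in every period of every epoch $e+1\ge1$:*

*(a) after every history, the prescribed action has expected payoff at least $c$ above that of any other action; if the record prescribing it is clear, her belief is within $\gamma$ of $\rho^*(\cdot\mid\text{that action})$;*

*(b) given her observations before epoch $e$, this record is clear with probability at least $1-\gamma$, and the joint law of the prescribed action and her opponent's action is within $\gamma$ of $\rho^*$.*

**Proof:** We treat population 1, the other case being identical. The current action comes from one lottery of epoch $e$, which we call the target. It belongs to some track $k$ and has multiplier $N_*\in\{N,NM\}$. Let $\vartheta$ be the coordinate of $\theta_e$ for population 2 on track $k$. Condition on all the other coordinates of $\theta_e$. This fixes the target's angle $\alpha$. Its other angle is $\beta=N_*\vartheta$ modulo one.

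Up to a constant, the logarithm of the posterior density of $\vartheta$ is $\log p_e$ plus the log-likelihood of her history. Replace every law in this likelihood by its reference law. Each term involves only the variables of three consecutive epochs, and the laws are bounded away from zero. By Lemma 3(b), the replacement changes the derivative in $\vartheta$ by $O(\sqrt\varepsilon)$ in total, which we make at most one.

The reference log-likelihood is a sum. It has one term for each symbol observed, and one for each lottery. A lottery's term covers as much of its record as she has heard, and the opponent's action if that lottery has been played. Set aside the four lotteries on track $k$ in epochs $e$ and $e+1$. We bound the derivative of everything else.

*The prior.* By Lemma 3(a), it contributes at most $d\delta\le3C_M$.

*The symbols.* The derivatives of $\log x_l(\theta,r)$ are bounded by an absolute constant. In each epoch and on each track, she sees one symbol from population 2's law and $2L$ from her own population's law. By Lemma 3(b), the former contribute a constant depending only on $M$. By Lemma 3(c), the latter contribute at most a constant times $2L\cdot5\delta=10C_M$.

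*The other lotteries.* With digit laws $\chi(\alpha)$ and $\chi(\beta)$, any lottery term is $C_0$-Lipschitz in the two angles, where $C_0\ge1$ depends only on the lottery. By (7), for large $L$ the actual term is $2C_0NM$-Lipschitz in the polar coordinates of its track. There are two lotteries per track and epoch. By Lemma 3(b) and (c), they contribute at most $4C_0NM(4/M^2+5\delta)$ in all.

Measured in units of $\beta$, the total derivative is therefore at most

$$\frac{16C_0}M+\frac{C'_M}N+20C_0M\delta, \tag{9}$$

where $C'_M$ depends only on $M$. This is as small as we please if $M$, $N$ and $L$ are chosen large in that order.

Now consider the four lotteries set aside. By (7) and (8), their terms change by a uniformly small amount, for large $L$, if we give them the exact digit laws for the population 2 angles

$$N\vartheta,\quad NM\vartheta,\quad NM^2\vartheta,\quad NM^3\vartheta,$$

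and for population 1 angles that do not depend on $\vartheta$. If the target is the second of these, the first has derivative at most $C_0/M$ in $\beta$, and we add this to (9). Those following the target in the list depend on $\vartheta$ only through $M\beta$ modulo one.

Summing a positive function over the preimages of $\beta$ preserves a bound on its logarithmic derivative. So, up to a factor uniformly close to one, the posterior density of $\beta$ on the circle is proportional to

$$\Pr(\text{target record}\mid\alpha,\beta)\;q(M\beta),$$

for some positive function $q$ of period one. The normalised measure $q(M\beta)\,d\beta$ gives mass $1/M$ to every arc of length $1/M$. It therefore integrates any Lipschitz function to within $O(1/M)$ of its uniform mean, whatever $q$ may be. Moreover, the law of her present opponent's action is uniformly close to that in the lottery with angles $(\alpha,\beta)$.

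Record probabilities are bounded below by a constant depending only on the lottery. It follows that her belief is uniformly as close as we please to the belief in Lemma 2. The inequalities of that lemma are strict, the records are finite in number, and $\alpha$ ranges over a compact set. Hence (a) holds, with a uniform margin $c$, given the other coordinates. It is preserved on averaging over them.

For (b), apply the same estimate to the history ending before epoch $e$. No lotteries need be set aside, so $\beta$ is nearly uniform given the other coordinates. Lemma 2(b) and (c) then apply, and we again average. $\square$

We can now prove the main result. Let $\pi(s)$ be the incumbents' expected payoff in a given role. For a rule $\sigma$ in that role and $s\ge2d$, let $\Delta_\sigma(s)$ be the probability that its action differs from the one an incumbent would take after the same observations.

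**Proposition 2** *Let $\rho^*$ be a strict correlated equilibrium and let $\gamma>0$. There are a finite message set, finitely many incumbent automata, a nonempty open set $X$ of their compositions, and constants $\varepsilon,c>0$ with the following property. Replace a share at most $\varepsilon$ of each population by mutants with arbitrary rules. Let $\sigma$ be any rule in either role, for instance that of the mutants. Then, for almost every composition in $X$, every outcome is within $\gamma$ of $\rho^*$, and*

$$\liminf_{T\to\infty}\frac1T\sum_{2d\le s<T}\big(\pi(s)-\pi_\sigma(s)-c\,\Delta_\sigma(s)\big)\ge0. \tag{10}$$

*Without mutants, the path is uninvadable for almost every composition in $X$.*

**Proof:** Apply Lemmas 2 and 4 with $\gamma/2$, and take $\varepsilon\le\gamma/4$. Fix $r_0$, draw $\theta_0$ uniformly, and follow one agent's observations. For $s\ge2d$, let $i$ be the prescribed action and $j$ her opponent's action. Let $\sigma_l$ be the probability that $\sigma$ gives to action $l$ after her history. Put

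$$U_s=a_{ij}-\sum_l\sigma_la_{lj}-c(1-\sigma_i).$$

By Lemma 4(a), $U_s$ has nonnegative expectation given her history. The strong law for bounded martingale differences gives $\liminf T^{-1}\sum U_s\ge0$ almost surely. By Fubini's theorem, this holds almost surely given $\theta_0$, for almost every $\theta_0$. Taking expectations given $\theta_0$ and using Fatou's lemma yields (10). The second role is treated in the same way.

Next, let $V_e$ be the empirical distribution of the pairs $(i,j)$ in epoch $e+1$. Subtract its expectation given the observations before epoch $e$. The results are bounded martingale differences along even $e$, and also along odd $e$. By Lemma 4(b), almost surely all limit points of the averages of $V_e$ are within $\gamma/2$ of $\rho^*$. The same passage to expectations gives this bound for the average of $z(s)w(s)^{\mathsf T}$, with the incumbents' action distribution in place of $z(s)$. Including the mutants changes that average by at most $2\varepsilon$.

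These conclusions hold for every $r_0$, and hence for almost every $x_0$. The map from compositions to $x_0$ is affine and onto, so preimages of null sets are null. The last assertion follows because there are only countably many automata. $\square$

All incumbent types have the same fitness, so each composition is a rest point of selection. Inequality (10) is Maynard Smith's condition of neutral stability, with one invasion barrier for all mutants. A mutant whose actions differ from the incumbents' with positive lower frequency does strictly worse. The exceptional null set has to depend on the rule, since a rule could have one entire path written into it. In the absence of an invasion, a single null set serves for all computable rules.

**Proposition 3** *Allow any finite message set.*

*(a) If $G$ has a strict correlated equilibrium, the closure of the set of outcomes of uninvadable paths is the set of correlated equilibria.*

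*(b) In every $G$, a distribution is a correlated equilibrium if and only if, for each $\gamma>0$, it is within $\gamma$ of an outcome of a $\gamma$-uninvadable path.*

**Proof:** A proper mixture of a correlated equilibrium with a strict one is strict. So (a) follows from Propositions 1 and 2.

For (b), the first step of Proposition 1 shows that an outcome of a $\gamma$-uninvadable path violates the incentive constraints by at most $\gamma$. This gives one direction.

Conversely, let $\rho^0$ be a correlated equilibrium. Choose a strictly positive $\rho^*$ within $\gamma$ of it such that each player's conditional distributions are distinct. Then $\rho^*$ is a strict correlated equilibrium of the auxiliary game with quadratic scoring payoffs

$$a'_{ij}=1-\tfrac12\sum_{l}\big(\mathbf 1[l=j]-\rho^*(l\mid i)\big)^2,$$

and similarly for the second player. Build the automata of Lemma 4 for that game and let them play $G$, without mutants. Their outcomes are within $2\gamma$ of $\rho^0$ for almost every composition.

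Let $\ell_i=\max_l\sum_j\rho^*(j\mid i)(a_{lj}-a_{ij})$. Since $\rho^0$ is a correlated equilibrium, $\sum_{ij}\rho^*_{ij}\ell_i\le\gamma$. After a clear record prescribing $i$, no action gains more than $\ell_i+\gamma$ in $G$. After any other record, none gains more than one. The martingale argument of Proposition 2 shows that unclear records have long-run frequency at most $\gamma$. It also shows that the frequencies of actions are within $\gamma$ of those under $\rho^*$, and hence that any given rule gains at most $4\gamma$ on average. Almost every path is therefore $4\gamma$-uninvadable, and $\gamma$ was arbitrary. $\square$

# 6 A $3\times3$ Example

Take Shapley's game, in the form used by Hopkins, and give the loser a consolation prize $k\in(0,1)$:

$$A=\begin{pmatrix}1&k&0\\0&1&k\\k&0&1\end{pmatrix},\qquad B=\begin{pmatrix}k&0&1\\1&k&0\\0&1&k\end{pmatrix}.$$

With indices modulo three, action $i$ earns $w_i+kw_{i+1}$ and action $j$ earns $kz_j+z_{j-1}$. In a Nash equilibrium, $z_i=0$ implies $w_{i+1}=0$, which implies $z_{i+1}=0$. So an equilibrium must be completely mixed, and indifference makes it uniform. Each player receives $(1+k)/3$.

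Let $\rho^*$ be uniform on the six cells with $j\in\{i,i+1\}$. Following a recommendation yields $(1+k)/2$, while the two deviations yield $1/2$ and $k/2$. So $\rho^*$ is strict. By Proposition 2, however small $k$ may be, there is a neutrally stable population whose payoffs are arbitrarily close to $(1+k)/2$. By Proposition 1, its aggregate dynamics have positive entropy. In Shapley's game itself, where $k=0$, Proposition 3(b) gives payoffs near $1/2$ with an arbitrarily small gain available to any automaton.

# 7 Discussion

The evolutionary case for Nash equilibrium supposes that persistent disequilibrium leaves a pattern for someone to exploit. Proposition 1 confirms this whenever aggregate learning has zero entropy. But a population can magnify differences in frequencies that are too small for any of its members to detect. Aggregation, which stabilises play in Hopkins's model, can thus also supply the randomness and privacy of a mediator. Greater sophistication does not help, because the incumbents' actions are already optimal for a Bayesian with perfect recall and a uniform prior on the initial angles.

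The result has limits. The automata are very large, and we have shown that they resist invasion, not that evolution will find them. Stability is neutral: a mutant that changes only its messages is neither rewarded nor punished, so drift or a cost of complexity could erode the arrangement. The argument also uses the infinite population and infinite lifetime of the original model. Finally, the messages make the game nongeneric. Whether an uninvadable population of automata can stay away from Nash equilibrium in a generic game without messages remains open. Proposition 1 shows that any such population must be chaotic.
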